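# A deterministic approximation scheme for computing bucket orders under all symmetric norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, for every fixed $\varepsilon>0$, a bucket order can be fitted to a complete matrix of pairwise preferences within a factor $1+\varepsilon$ of the optimum in deterministic polynomial time. This holds for the total error and for every efficiently computable monotone symmetric norm of the errors of the individual items. A single list of polynomially many bucket orders serves all such norms.

*Keywords:* Approximation algorithms; Ranking; Symmetric norms

## 1. Introduction and problem definition

A *bucket order* arranges the items of $M=\{1,\dots,m\}$ into a sequence of disjoint nonempty buckets. Its *bucket matrix* $B$ has $B(u,v)=1$, $\frac12$ or $0$ according as the bucket of $u$ is earlier than, equal to, or later than that of $v$. A *pair order matrix* $C$ has rational entries in $[0,1]$ with $C(u,v)+C(v,u)=1$ for all $u,v$. The *error* of item $v$ is
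$$e_B(v)=\sum_u |B(u,v)-C(u,v)|.$$

The OPTIMAL-BUCKET-ORDER problem asks for the minimum of $c(B,C)=\sum_v e_B(v)$. A small sum can hide items that are placed very badly, so we allow any norm that is *monotone* on nonnegative vectors and *symmetric* under permutations of the coordinates. Examples are the $\ell_p$ norms and $T_k$, the sum of the $k$ largest entries.

**Problem MIN-NORM-BUCKET-ORDER.** Given a pair order matrix $C$ and a monotone symmetric norm $N$, find a bucket matrix $B$ that minimizes $N(e_B)$.

The $\ell_1$ case is NP-hard [9]. Ukkonen, Puolamäki, Gionis and Mannila [15], building on [1], proved that the Bucket Pivot Algorithm has expected ratio 9 for it, and 5 under the triangle inequality. For total orders, Kenyon-Mathieu and Schudy [11] gave an approximation scheme for $\ell_1$. The $\ell_\infty$ case on tournaments is the degreewidth problem, for which Davot et al. [7] proved NP-hardness and gave a 3-approximation. Norms of item errors have also been studied in correlation clustering [12,5], where one clustering is within a constant factor for all monotone symmetric norms [3]. We know of no published approximation scheme for our problem with $1<p<\infty$, even on tournaments.

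In this paper we replace the factors 9 and 5 by $1+\varepsilon$, and extend the guarantee from the sum to all monotone symmetric norms. For fixed $\varepsilon$ we compute, in polynomial time, a list of bucket matrices with the following property. For every bucket matrix $B^*$, some $B$ in the list has $N(e_B)\le(1+\varepsilon)N(e_{B^*})$ for all monotone symmetric $N$ at once. The degree of the polynomial grows rapidly with $1/\varepsilon$, and we make no claim of practical efficiency.

## 2. An approximation scheme and its analysis

For nonnegative vectors write $f\preceq g$ if $T_k(f)\le T_k(g)$ for all $k$. By the classical majorization inequality, this implies $N(f)\le N(g)$ for every monotone symmetric norm ([10]; see [6, Lemma 3.2]). If $f\preceq\alpha g$ and $f'\preceq\alpha' g$, then $f+f'\preceq(\alpha+\alpha')g$.

Let $\gamma$ be a sufficiently small power of $\frac12$, of order $\varepsilon$, and put
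$$\delta=\gamma^2,\qquad \eta=\gamma^6 .$$
The notation $O(\cdot)$ hides only absolute constants. The words "bounded" and "polynomial" refer to fixed $\gamma$.

Algorithm 1 starts, as in [11], from a constant factor solution. It divides this order into cells. Most items move only to a nearby cell, and are handled by methods for dense instances [2,8]. The other items may move far. We cannot simply put each of them at its own best position, because for a general norm it matters which other items receive its errors. We show that a group of such items has only boundedly many essentially different effects on the rest, and that only logarithmically many groups affect a cell. A dynamic program can therefore remember all these effects.

```
1: Compute the reference order A (Lemma 2.2).
2: Build the graph whose paths are the valid listed plans (Lemma 2.7).
3: List <- {A}
4: for every profile (Section 2.6) do
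5:    Search for a path that fits the profile (Lemma 2.8).
6:    If one is found, add the bucket order of its plan to List.
7: end for
8: RETURN List
```
**Algorithm 1.** The approximation scheme. It does not use the norm.

### 2.1. Placements and charges

A *placement* $y:M\to[0,m]$ defines a bucket order in which smaller positions come first and equal positions are tied. Let $H(t)$ be $1,\frac12,0$ for $t>0$, $t=0$, $t<0$. Put $w_{uv}(p,q)=|H(q-p)-C(u,v)|$ for $u\ne v$, and $w_{vv}=0$. Then $w_{uv}(p,q)=w_{vu}(q,p)\in[0,1]$, and the error of $v$ is $e_y(v)=\sum_u w_{uv}(y_u,y_v)$.

A bucket $P$ preceded by $i$ items has the *rank interval* $[i,i+|P|]$. A placement is *centered* if it puts each bucket $P$ within $\frac38|P|$ of the midpoint of its rank interval. Centered placements have three properties.

* **(F1)** An interval of length $\lambda$ holds at most $\lambda+2s$ items from buckets of size at most $s$. Indeed, their rank intervals lie within distance $s$ of it.
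* **(F2)** An interval of length $\lambda$ that holds two different buckets holds at most $17\lambda$ items. Indeed, each of its buckets has size at most $8\lambda$.
* **(F3)** If the bucket of $u$ has size at most $\lambda$, then $O(\lambda)$ items lie within distance $O(\lambda)$ of $u$. This follows from (F2).

We bound errors by letting an item $u$ send a *charge* $\Delta(u,v)\ge0$ to an item $v$. The *load* of an item is the total that it sends and receives. The next lemma is the usual interpolation between $\ell_1$ and $\ell_\infty$.

**Lemma 2.1.** *Let $D$ be a nonnegative vector. Suppose that each $u$ sends at most $\alpha D(u)$, and that for every $\tau\ge0$ each item receives at most $\alpha\tau$ from the items $u$ with $D(u)\le\tau$. Then the load vector is $\preceq3\alpha D$.*

**Proof.** Let $\tau$ be the $k$th largest entry of $D$. Any $k$ items send at most $\alpha T_k(D)$. They receive at most $\alpha T_k(D)$ from the items with $D(u)>\tau$, and at most $k\alpha\tau\le\alpha T_k(D)$ from the others. □

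### 2.2. A reference order

Associate with $v$ the interval
$$E_v=\Big[\sum_u(2C(u,v)-1)_+,\ \ m-\sum_u(1-2C(u,v))_+\Big].$$
Its length is at least 1. If $C$ is a bucket matrix, $E_v$ is the rank interval of $v$. Replacing $C$ by $C'$ moves the two endpoints by a total of at most
$$2\sum_u|C(u,v)-C'(u,v)|. \tag{1}$$
We cluster these intervals by a greedy rule with two radii, in the spirit of [12,5].

**Lemma 2.2.** *In polynomial time one can find a bucket matrix $A$ with $e_A\preceq O(1)\,e_{B^*}$ for every bucket matrix $B^*$.*

**Proof.** The *inner* and *outer* intervals of $v$ have the same center as $E_v$, and radii $|E_v|/8$ and $|E_v|/4$. While unplaced items remain, choose a point $p$ that lies in the largest number of their inner intervals. Put at $p$ every unplaced item whose outer interval contains $p$. Let $z$ be the resulting placement and $A$ its matrix.

Fix $B^*$ and write $e^*=e_{B^*}$. Let $P$ be a bucket of $B^*$ whose rank interval has midpoint $\mu$. Its *core* consists of the $v\in P$ with $e^*(v)\le|P|/100$. By (1), the inner interval of a core item contains $\mu$ and lies in $\mu\pm0.14|P|$. Its outer interval contains $\mu\pm0.23|P|$ and lies in $\mu\pm0.27|P|$.

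Call $P$ *split* if $z$ is not constant on its core. For a split $P$, consider the first round that places a core item. Let $p$ be its point, and let $W_P$ be the set of then unplaced items whose inner intervals contain $p$. Since $\mu$ could have been chosen, $W_P$ is at least as large as the core. It contains no core item of $P$, since otherwise the whole core would be put at $p$.

Every $u\in W_P$ has $e^*(u)\ge|P|/100$. For $u\in P$ this is clear. For $u\notin P$ it follows from (1), because $p\in E_u$ is at distance at least $0.23|P|$ from the rank interval of $u$. The point $p$ is interior to the rank interval of $P$, so different split buckets use different rounds and the sets $W_P$ are disjoint. Let $g$ equal $|P|$ on the core of each split bucket $P$, and 0 elsewhere. We have shown $g\preceq100e^*$.

Define a centered placement $z^*$ of $B^*$. An unsplit bucket with a nonempty core goes to the position of its core, and any other bucket goes to its midpoint. Let $D=0$ on the cores of unsplit buckets, and let $D(v)=|P|+2e^*(v)$ for any other item $v$, where $P$ is its bucket. Then $|z_v-z^*_v|\le D(v)$ and $D\le g+102e^*$.

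Suppose $z$ and $z^*$ relate a pair $\{u,v\}$ differently, with $D(u)\ge D(v)$. Let $u$ send a unit charge to $v$. We have $|z^*_u-z^*_v|\le2D(u)$, and $D(u)$ is positive and hence at least the size of the bucket of $u$. By (F3), $u$ sends $O(D(u))$. The senders to $v$ with $D(u)\le\tau$ lie within $4\tau$ of each other, so by (F3) there are $O(\tau)$ of them. The error $e_A$ is at most $e^*$ plus the load, and Lemma 2.1 completes the proof. □

From now on $a_v$ is the midpoint of the rank interval of $v$ in $A$, and $s_v$ is the size of its bucket in $A$. The placement $a$ is centered. The *shift* of $v$ under a placement $y$ is 0 if $y_v=a_v$, and $\max(|y_v-a_v|,s_v)$ otherwise.

### 2.3. Short lists of labelings

Suppose each of $n$ items is to receive one of $q$ labels. A *test* is a function $F(y)=\sum_u f(u,y_u)$ of the labeling $y$, with given rational values $f(u,i)\in[0,1]$. The next lemma combines the boosting proof of regularity [14], derandomized rounding [13], and low rank approximation [8].

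**Lemma 2.3.** *Let $r$ tests be given, and let the items be divided into $t$ types. For fixed $q,t,\eta$ the following can be computed in polynomial time.*

(a) *A list in which every labeling $y$ has a representative $y'$ with $|F_j(y)-F_j(y')|\le\eta n$ for all $j$. Moreover, $y$ and $y'$ give each label to the same number of items of each type.*

(b) *A list, of size bounded in terms of $q$ and $\eta$ only, in which every $y$ has a representative $y'$ with $\frac1r\sum_j|F_j(y)-F_j(y')|\le2\eta n$.*

**Proof.** (a) Add the $tq$ tests that count the items with a given type and label. Put $r'=r+tq$ and $\theta=\eta/(3+3tq)$. If $n<\theta^{-2}\ln(2r')$, list all labelings. Otherwise regard labelings as vertices of the product of $n$ simplices in $\mathbb R^{nq}$, and tests as vectors $f_j$ with $\|f_j\|^2\le nq$.

Start from a fixed point $z$ of this product, so that $\|z-y\|^2\le2n$. While some $j$ has $|\langle f_j,y-z\rangle|>\theta n$, add $\pm(\theta/q)f_j$ to $z$ with the sign of this inner product, and project back onto the product. Each step lowers $\|z-y\|^2$ by at least $\theta^2n/q$, so there are at most $2q/\theta^2$ steps. We enumerate all sequences of at most this many signed tests. One of the resulting points $z$ is within $\theta n$ of $y$ on every test.

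Round $z$ one item at a time. Let $X_{ju}$ be the value of $f_j(u,\cdot)$ at the chosen label minus its mean under $z_u$. Choose each label so that $\sum_{j,\pm}\prod_u(1\pm\theta X_{ju})$, with the product over the items rounded so far, does not increase. This is possible because a label drawn from $z_u$ preserves the sum in expectation. At the end each product is at most $2r'$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, we get
$$\Big|\sum_uX_{ju}\Big|\le\theta n+\theta^{-1}\ln(2r')\le2\theta n.$$

Finally, for each possible table of counts by type and label, relabel as few items as possible to attain it. For the table of $y$ this changes at most $3tq\theta n$ items. The total error on any test is at most $(3+3tq)\theta n=\eta n$.

(b) Let $W$ be the matrix whose rows are the $r$ tests, and put $\kappa=\eta/4$. Its squared Frobenius norm is at most $rnq$, so at most $q/\kappa^2$ singular values exceed $\kappa\sqrt{rn}$. Let $\Pi$ project onto the span of their right singular vectors. Labelings have norm $\sqrt n$. They can therefore be divided into classes, whose number is bounded in terms of $q$ and $\eta$, such that $\|\Pi(y-y')\|\le\kappa\sqrt{n/q}$ within a class. Within a class,
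$$\|W(y-y')\|\le\sqrt{rnq}\cdot\kappa\sqrt{n/q}+\kappa\sqrt{rn}\cdot2\sqrt n=3\kappa n\sqrt r,$$
so the average difference on the tests is less than $\eta n$. From the list in (a), greedily take a maximal sublist with pairwise average differences greater than $\eta n$. It has at most one member in each class, and it has the required property. □

### 2.4. Plans

*Groups.* If $e_A(u)\ge\gamma s_u$, let the *radius* $R(u)$ be the least power of two that is at least $e_A(u)/\gamma$. Otherwise let $R(u)=0$. Thus
$$R\le2e_A/\gamma,\qquad e_A(u)\le\gamma\max(R(u),s_u),\qquad R(u)>0\Rightarrow R(u)\ge s_u. \tag{2}$$
For $\lambda>0$ and an integer $i$, the items with $R(u)=\lambda$ and $a_u\in[i\lambda,(i+1)\lambda)$, if there are any, form a *group*. Its *range* is $J=[(i-1)\lambda,(i+2)\lambda]\cap[0,m]$. By (F3), $O(\lambda)$ items $v$ have $a_v\in J$.

Sort these items by $a_v$ and mark the position of every $\lceil\delta\lambda\rceil$th one. The *labels* of the group are the marks, together with one point from each interval of $J$ that remains when the marks are removed. There are $O(1/\delta)$ labels. Every $p\in J$ has a label $\bar p$ such that
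$$H(a_v-p)=H(a_v-\bar p)\quad\text{for all but at most }\delta\lambda\text{ items }v. \tag{3}$$

*Cells.* A *cell sequence* consists of consecutive intervals of the form $[t,t')$, the first starting at 0 and the last containing $m$. Their lengths are powers of two in $[1/m,2m/\delta]$, and adjacent lengths differ by a factor of at most 2. Let $\ell(p)$ be the length of the cell containing $p$. Then
$$\ell(q)\le2\ell(p)+2|p-q|. \tag{4}$$
Indeed, if the two cells differ, the neighbor of the cell of $q$ in the direction of $p$ either contains $p$ or lies between $p$ and $q$.

An item $v$ *belongs* to the cell containing $a_v$, and we write $L(v)=\ell(a_v)$. The *grid points* of a cell $I$ are the left endpoints of its $1/\eta$ equal parts, as far as they lie in $[0,m]$, and the points $a_v\in I$ with $s_v>\delta|I|$. There are $O(1/\eta)$ of them. Let $Z$ contain all points $a_v$ and all grid points of all possible cells. It has polynomial size.

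*Blocks.* Fix a cell sequence and declare some groups *long*. Their members are long items, and all other items are *short*. A short item $v$ is *fixed* at $a_v$ if $s_v>L(v)$, and is *free* otherwise. There are two kinds of *blocks*.

* A long group $U$ is a block. Its *scale* is its radius, and its labels were defined above. Its tests are $F_v(y)=\sum_{u\in U}w_{uv}(y_u,a_v)$, for all $v$ with $a_v$ in its range.
* The free items of a cell $I$ form a block $U$ of scale $|I|$. Their rank intervals lie within $|I|/2$ of $I$, so $|U|\le2|I|$. The labels are the grid points of $I$ and of the adjacent cells, and a label *home*, which puts $u$ at $a_u$. The tests are $\sum_{u\in U}w_{uv}(y_u,p)$ for all $v\in M$ and $p\in Z$, and the number of items of $U$ with shift greater than $2\delta|I|$.

A *plan* consists of a cell sequence, a set of long groups, and two labelings of every block. With the fixed items these give two placements, the *proxy* $\pi$ and the *output* $y$. The plan is *valid* if the following hold.

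* **(V1)** Every cell that meets the range of a long group of radius $\lambda$ has length at most $6\lambda$.
* **(V2)** In each cell $I$, at most $2\delta|I|$ items are long or have shift greater than $2\delta|I|$ under $y$.
* **(V3)** For the block $U$ of a cell, $y$ and $\pi$ differ by at most $2\eta|U|$ on every test. For a long group $U$, they differ by at most $3\eta|U|$ on average over its tests.

The proxy gives an estimate of the error of $v$ at position $p$:
$$\hat e(v,p)=\begin{cases}\displaystyle\sum_u w_{uv}(a_u,p)&\text{if }v\text{ is long},\\[2mm] \displaystyle\sum_{u\text{ long}}w_{uv}(\pi_u,a_v)+\sum_{u\text{ short}}w_{uv}(\pi_u,p)&\text{if }v\text{ is short}.\end{cases}$$
The *cost vector* of the plan is $b(v)=\hat e(v,y_v)+52\eta L(v)$.

To justify the estimate, we first show that a sparse set of items hardly notices the movement of the others.

**Lemma 2.4.** *Fix a cell sequence, a set $X\subseteq M$, a nonnegative vector $D$ and a placement $y$. Assume that*

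* *$L(u)$, $s_u$ and $|y_u-a_u|$ are at most $6D(u)$ for $u\in X$;*
* *every item outside $X$ is placed in its own or an adjacent cell;*
* *in each cell $I$, at most $2\delta|I|$ items lie in $X$ or have shift greater than $2\delta|I|$.*

*Then the following hold.*

(a) *Let $X'\subseteq X$ and $\alpha\ge\delta$. Suppose each $u\in X'$ sends charges of size $O(1)$, with total $O(\alpha D(u))$, to items $v$ with $|a_u-a_v|=O(D(u))$. Then the load is $\preceq O(\alpha)D\mathbf 1_{X'}$.*

(b) *Call $(u,v)$, with $u\in X$ and $v\ne u$, disturbed if $H(y_v-y_u)\ne H(a_v-y_u)$. The vector that counts the disturbed pairs containing each item is $\preceq O(\delta)D$.*

**Proof.** Consider the $u\in X$ with $D(u)\le\tau$ for which $a_u$ is within $O(\tau)$ of a given point. Their cells have length at most $6\tau$ each, and hence total length $O(\tau)$. So there are $O(\delta\tau)$ such items. With Lemma 2.1 this proves (a).

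If $(u,v)$ is disturbed, then $y_v\ne a_v$, and $y_u$ lies in the closed segment between $a_v$ and $y_v$.

If $v\in X$, this gives $|a_u-a_v|\le12\max(D(u),D(v))$. Let the item with the larger value of $D$ send a unit charge to the other. By the count above, an item $u$ sends $O(\delta D(u))$ such charges.

If $v\notin X$, let $u$ send a unit charge to $v$. The item $v$ belongs to the cell containing $y_u$ or to an adjacent cell. By (4) these three cells have length at most $48D(u)$, so $|a_u-a_v|=O(D(u))$. They contain $O(\delta D(u))$ items $v$ with shift greater than $2\delta L(v)$. Any other recipient has both $s_v$ and $|a_v-y_u|$ at most $96\delta D(u)$, and by (F1) there are $O(\delta D(u))$ of these. Now (a), with $\alpha=\delta$, gives (b). □

**Lemma 2.5.** *For every valid plan there is a vector $f\preceq O(\delta)R$ such that*
$$|e_y(v)-\hat e(v,y_v)|\le52\eta L(v)+f(v)\quad\text{for all }v.$$
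*In particular, $e_y\le b+f$.*

**Proof.** Lemma 2.4 applies with $D=R$ and $X$ the set of long items. If $v$ is long, the terms of $e_y(v)$ and $\hat e(v,y_v)$ differ only for disturbed pairs $(v,u)$.

If $v$ is short, we pass from $e_y(v)$ to $\hat e(v,y_v)$ in three steps. First replace $y_v$ by $a_v$ in the terms with $u$ long. This again affects only disturbed pairs, which are covered by Lemma 2.4(b).

Next replace $y$ by $\pi$ on each long group $U$. This has no effect if $a_v$ is outside the range of $U$, and otherwise changes the sum by $|F_v(y)-F_v(\pi)|$. Let the members of $U$ send this amount to $v$ in equal shares. Each share is at most 1, and by (V3) a member $u$ sends $O(\eta R(u))$ in all. By Lemma 2.4(a) the load is $\preceq O(\delta)R$.

Finally replace $y$ by $\pi$ on the blocks of the cells. An item belonging to a cell three or more cells away from that of $v$ stays on the same side of $y_v$. The remaining cells, at most five, have total length at most $13L(v)$, so their blocks have at most $26L(v)$ items. By (V3) the change is at most $52\eta L(v)$. □

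*Listed plans.* We now restrict the labelings to lists. The *proxy list* of the block of a cell comes from Lemma 2.3(a) with one type. The proxy list of a group comes from Lemma 2.3(b), and so has bounded size.

Given $\pi$, let $v$ lie in a block of scale $\lambda$. As its label varies, $\hat e(v,\cdot)$ varies by $O(\lambda)$. Indeed, only terms with $|a_u-a_v|\le7\lambda$ can change, and (F3) applies because $s_v\le\lambda$.

Give $v$ the type *heavy* if $\hat e(v,\cdot)\ge\lambda/\eta$ on all labels. Otherwise its type is the vector of the values $\lfloor\hat e(v,\cdot)/(\eta\lambda)\rfloor$, indexed by the labels. The number of types is bounded. The *output list* of the block comes from Lemma 2.3(a) with these types.

If $y'$ represents $y$ in the output list, there is a permutation $\sigma$ of the block with
$$\hat e(v,y'_v)\le(1+O(\eta))\,\hat e(\sigma v,y_{\sigma v})+\eta\lambda. \tag{5}$$
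To see this, let $\sigma$ fix the heavy items, and match the others by type and label. A plan is *listed* if, on every block, $\pi$ comes from the proxy list and $y$ from the output list.

### 2.5. A good plan exists

**Lemma 2.6.** *For every bucket matrix $B^*\ne A$ there is a valid listed plan with $b\preceq(1+O(\gamma))e_{B^*}$.*

**Proof.** Write $e^*=e_{B^*}$, and call a vector *small* if it is $\preceq O(\gamma)e^*$.

*Step 1: a placement of $B^*$.* Match a bucket $P$ of $A$ with a bucket $P'$ of $B^*$ if the midpoints of their rank intervals differ by less than $\min(|P|,|P'|)/4$. Each $P'$ has at most one mate. Put $P'$ at the midpoint of its mate if it has one, and at its own midpoint otherwise. This is a centered placement $y^*$ of $B^*$. Let $d^*$ be its vector of shifts.

Put $G=e_A+e^*$. By (1), the two buckets of $v$ have midpoints within $G(v)$ and sizes within $2G(v)$ of each other. If $y^*_v\ne a_v$, these buckets are not matched. Then the smaller has size at most $4G(v)$, and both have size at most $6G(v)$. Hence $d^*\le6G$.

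Let $D=\max(R,d^*)$. Lemma 2.2 and (2) give
$$d^*\preceq O(1)e^*,\qquad D\preceq O(1/\gamma)e^*.$$
So $\gamma d^*$ and $\delta D$ are small. Also $D(u)\ge s_u$ whenever $D(u)>0$. Since $B^*\ne A$, some entry of $D$ is at least 1.

*Step 2: the cells.* We use a decomposition of Whitney type. Call a pair $(t,\lambda)$, with $\lambda>0$, *crowded* if more than $\delta\lambda$ items $u$ satisfy $|a_u-t|\le\lambda$ and $D(u)>\delta\lambda$. These items are its *witnesses*. A crowded pair has $\lambda<m/\delta$. Define
$$\rho(t)=\max\Big(\frac1m,\ \sup_{(t',\lambda)\text{ crowded}}\big(\lambda-\tfrac14|t-t'|\big)\Big).$$
Starting from 0, let the length of the cell that begins at $t$ be the least power of two greater than $\rho(t)$. The function $\rho$ is $\frac14$-Lipschitz, so at the start of the next cell its value is in $[\rho(t)/2,3\rho(t)/2]$. We therefore obtain a cell sequence. For a cell $I$ beginning at $t$, the pair $(t,|I|)$ is not crowded. Thus
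$$\text{at most }\delta|I|\text{ items of }I\text{ have }D(u)>\delta|I|. \tag{6}$$

We claim that $L\preceq O(\delta^{-2})D$. The entries $L(v)\le2/m$ sum to at most $2\le2\max D$, so consider an item with $L(v)>2/m$. If its cell begins at $t$, there is a crowded pair $(t',\lambda)$ with
$$\lambda-\tfrac14|t-t'|\ge\rho(t)/2\ge L(v)/4.$$
Let its witnesses send $L(v)$ to $v$ in equal shares. Each share is at most $4/\delta$. Each witness $u$ has $|a_u-a_v|\le9\lambda<9D(u)/\delta$, so by (F3) it sends $O(D(u)/\delta^2)$ in all. If $v$ receives anything from an item with $D(u)\le\tau$, then all that it receives is $L(v)\le4\lambda<4\tau/\delta$. Lemma 2.1 proves the claim. Since $\eta\delta^{-2}\gamma^{-1}=\gamma$, the vector $\eta L$ is small.

*Step 3: a labeling.* Declare a group long if some member has $L(u)\le R(u)$. Then (4) gives (V1), and every short item has $R(u)<L(u)$.

Call a long item $u$ *stray* if $y^*_u$ is outside the range of its group. Call a short item $u$ stray if $d^*(u)>L(u)/2$. In both cases, using (2),
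$$D(u)\le2d^*(u),\qquad e_A(u)\le\gamma D(u). \tag{7}$$
Let $X$ consist of the items that are long or stray. Each $u\in X$ has $L(u)\le6D(u)$, and so is among the items counted in (6). Define $y$ as follows.

* A long item $u$ gets the label $\bar p$ of (3), where $p=a_u$ if $u$ is stray and $p=y^*_u$ otherwise.
* A short stray item $u$ is put at $a_u$.
* For $v\notin X$, round $y^*_v$ down to the nearest grid point.

For $v\notin X$ we have $d^*(v)\le L(v)/2$. So $y^*_v$ lies in the cell of $v$ or an adjacent one, and rounding keeps it in that cell. If $v$ is also fixed, then $y^*_v=a_v$, which is a grid point. Thus $y$ is a legal labeling.

Suppose $D(v)\le\delta L(v)$. Then $v\notin X$ and $|y_v-a_v|\le(\delta+2\eta)L(v)$. If $y_v\ne a_v$, then either $y^*_v\ne a_v$ or $a_v$ is not a grid point, and in both cases $s_v\le\delta L(v)$. So the shift of $v$ is at most $2\delta L(v)$ under both $y^*$ and $y$. By (6), for either placement,
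$$\text{at most }\delta|I|\text{ items of a cell }I\text{ lie in }X\text{ or have shift greater than }2\delta|I|. \tag{8}$$
Hence Lemma 2.4 applies to both placements, with these $X$ and $D$.

*Step 4: the error of $y$.* Rounding down is monotone. A pair outside $X$ therefore changes its relation only if two different positions of $y^*$ are rounded to the same grid point. By (F2), an item $v$ is in $O(\eta L(v))$ such pairs, and these counts form a small vector.

For each remaining pair choose an end $u\in X$, and call the other end $v$. By Lemma 2.4(b), the pairs disturbed under $y$ or $y^*$ contribute a small vector. The cost of any other pair rises by at most
$$\Delta(u,v)=\big(w_{uv}(y_u,a_v)-w_{uv}(y^*_u,a_v)\big)_+ .$$
Let $u$ send this amount to $v$. It is zero unless $a_v$ lies between $y_u$ and $y_u^*$, and so within $2D(u)$ of $a_u$.

An item $u\in X$ that is not stray sends at most $\delta R(u)$, by (3). The load from these items is $\preceq O(\delta)D$ by Lemma 2.4(a). By (3) and (7), a stray item sends at most
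$$\sum_vw_{uv}(y_u,a_v)\le e_A(u)+\delta R(u)\le2\gamma D(u).$$
Apply Lemma 2.4(a) with $X'$ the set of stray items. By (7) the resulting load is $\preceq O(\gamma)d^*$. Altogether, $e_y$ is at most $e^*$ plus a small vector.

*Step 5: passing to the lists.* On every block let $\pi$ represent $y$ in the proxy list. The plan with $\pi$ and $y$ is valid. By Lemma 2.5, the vector of the values $\hat e(v,y_v)$ is at most $e^*$ plus a small vector.

Now let $y'$ represent $y$ in the output list of every block. No test changes by more than $\eta|U|$, so $\pi$ and $y'$ satisfy (V3). One of the tests of a cell counts the large shifts, so by (8) the count in (V2) is at most $(\delta+2\eta)|I|\le2\delta|I|$. The plan with $\pi$ and $y'$ is therefore valid and listed. Since $\eta L$ and $\eta R$ are small, (5) shows that its cost vector is $\preceq(1+O(\gamma))e^*$. □

### 2.6. Searching the plans

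**Lemma 2.7.** *In polynomial time one can build an acyclic directed graph whose source-to-sink paths correspond to the valid listed plans. Each arc carries a multiset of numbers, and the numbers along a path are the entries of the cost vector of its plan.*

**Proof.** A *window* centered at a cell $I$ specifies:

* $I$ and three cells on each side, or fewer at the ends of $[0,m]$;
* the long groups whose ranges meet these cells, subject to (V1) on these cells, each with a proxy from its list;
* listed proxies for the blocks of the cells at distance at most two from $I$.

There are polynomially many choices of the cells, and, given the long groups, of the proxies of their blocks. By (V1), only $O(1)$ groups of each radius are eligible in a window, and there are $O(\log(m/\gamma))$ radii. Each eligible group is either not long or has one of boundedly many proxies. So the number of windows is polynomial.

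A window determines $\hat e(v,\cdot)$ for the short items $v$ of $I$. Indeed, any item $u$ whose proxy position it does not specify contributes $w_{uv}(a_u,a_v)$, whether $u$ is long or short. For a long item the estimate depends only on $a$. Hence the window determines the output lists of the block of $I$ and of its long groups.

Join a window to a window centered at the next cell if they agree on their common cells, on the proxies of their common blocks, and on the long groups meeting their common cells. The cells that meet a given range are consecutive. Therefore the chains of windows from the first cell to the last are exactly the choices of cells, long groups and listed proxies that satisfy (V1). Attach a source and a sink to the two ends.

Finally replace each window by a series of bundles of parallel arcs. There is one bundle for the block of $I$, even if it is empty, and one for each long group whose leftmost member belongs to $I$. The arcs of a bundle are the members of the output list that satisfy (V3), and also (V2) in the case of $I$. An arc carries the values $b(v)$ of the items in its block. The arcs for $I$ also carry those of the fixed items of $I$. □

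It remains to control all the sums $T_k$ along a path. The polynomial time algorithm of Chen et al. [6] for minimum norm paths loses more than a constant factor, so we include a proof of the tool that we need.

**Lemma 2.8.** *Let the arcs of an acyclic directed graph carry nonnegative rational vectors of dimension $d$. Suppose some source-to-sink path has sum at most 1 in every coordinate. Then a path with sum at most $1+\gamma$ in every coordinate can be found in time $(2/\gamma)^{O(d)}$ times a polynomial in the input size.*

**Proof.** Let $Q(t)=100t^2$ for $|t|\le\frac13$, and $Q(t)=\infty$ otherwise. A *gauge* is a pair $\sigma=(k,g)$, where $k\ge0$ is an integer and, with $r=2^{1-k}$, the number $g\in[-3,3]$ is a multiple of $r^2/100$. Put
$$\varphi_\sigma(x)=k+Q\Big(\frac{x-g}r\Big),\qquad\psi_\sigma(z)=Q\Big(\frac{z-g}r-1\Big),\qquad h(x,z)=\min_\sigma\big(\varphi_\sigma(x)+\psi_\sigma(z)\big).$$
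Write $\xi$ and $\zeta$ for the two arguments of $Q$. When $\varphi_\sigma(x)+\psi_\sigma(z)$ is finite, it equals
$$k+50\Big(\frac{z-x}r-1\Big)^2+50(\xi+\zeta)^2, \tag{9}$$
and $(z-x)/r\ge\frac13$. In particular, $h(x,z)<\infty$ implies $x<z$.

Conversely, let $0\le x<z\le2$. Choose $k=k_0$ with $(z-x)/r\in(\frac23,\frac43]$, and choose $g$ nearest to $(x+z-r)/2$. Then $|\xi+\zeta|\le r/100$ and $|\xi|,|\zeta|<\frac13$, so (9) gives $h(x,z)<k_0+6$. In particular, $h(0,\gamma)\le\log_2(1/\gamma)+8$.

Consider a minimizing gauge $(k,g)$. Since $(z-x)/r\ge\frac13$, we have $k_0\le k+2$. Hence $Q(\xi)+Q(\zeta)<8$, and $|\xi|,|\zeta|$ are strictly less than $\frac13$. Also $|\xi+\zeta|\le r/100$. Otherwise a better choice of $g$ would lower both (9) and $\max(|\xi|,|\zeta|)$.

Now increase $x$ and $z$ at unit speed. The value (9) of this gauge stays finite nearby, and has derivative $200(\xi+\zeta)/r\le2$. So along this line $h$ is upper semicontinuous and has upper right derivative at most 2. It is also lower semicontinuous, because $k_0$ is constant on the line and only finitely many gauges matter. Consequently
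$$h(x+t,z+t)\le h(x,z)+2t\qquad(0\le x<z\le z+t\le2). \tag{10}$$

Put $K=d(\log_2(1/\gamma)+10)$. A *state* is a tuple of $d$ gauges with $\sum_jk_j\le K$. There are $O(4^k)$ gauges with a given $k$, so there are $2^{O(K)}=(2/\gamma)^{O(d)}$ states. Keep the empty path at the source, and process the other nodes in topological order. At each node, consider the extensions by one arc of the paths kept at its predecessors. For every state keep one extension whose sum $x$ minimizes $\sum_j\varphi_{\sigma_j}(x_j)$.

We claim that at each node of the promised path, where its partial sum is $x^*$, some kept path has a sum $x$ with
$$\sum_jh(x_j,x^*_j+\gamma)\le d\big(\log_2(1/\gamma)+8\big)+2\sum_jx^*_j\le K.$$
This holds at the source. If it holds at one node, extend that kept path by the next arc of the promised path. By (10) the extension satisfies the inequality at the next node, so its minimizing gauges form a state. The path kept for this state has no larger value of $\sum_j\varphi_{\sigma_j}$, and hence satisfies the inequality too.

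At the sink, finiteness of $h$ gives $x_j<x_j^*+\gamma\le1+\gamma$ for all $j$. □

We reduce the norms to logarithmically many budgets by enumerating thresholds, following Chakrabarty and Swamy [4]. Let $d=\lceil\log_{1+\gamma}(m/\gamma)\rceil$. A *profile* consists of a number $\tau_0$ carried by some arc of the graph of Lemma 2.7, and a nondecreasing sequence $n_1,\dots,n_d$ of powers of $1+\gamma$ in $[1,(1+\gamma)m]$. There are $2^{O(d)}$ such sequences, so the number of profiles is polynomial.

Given a profile, put $\tau_j=\tau_0(1+\gamma)^{-j}$ and delete the arcs that carry a number greater than $\tau_0$. Let coordinate $j$ of a remaining arc be the count of its numbers greater than $\tau_j$, divided by $n_j$. Line 5 of Algorithm 1 runs Lemma 2.8 on this graph, which takes polynomial time.

Let $b$ be the cost vector of any valid listed plan. Consider the profile in which $\tau_0=\max b>0$ and $n_j$ is $|\{v:b(v)>\tau_j\}|$, rounded up to a power of $1+\gamma$. The search then finds a valid plan, with output $y'$ and cost vector $b'$, such that
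$$|\{v:b'(v)>t\}|\le(1+\gamma)^2\,|\{v:b(v)>t/(1+\gamma)\}|\qquad\text{for all }t\ge\tau_d.$$
Since $T_k(f)=\int_0^\infty\min(k,|\{v:f(v)>t\}|)\,dt$ and $\tau_d\le\gamma\tau_0/m$, we obtain
$$T_k(b')\le k\tau_d+(1+\gamma)^3T_k(b)\le(1+O(\gamma))T_k(b).$$

Now fix $B^*$. If $B^*=A$, it is in the list. Otherwise take $b$ from Lemma 2.6. Lemma 2.5 gives $e_{y'}\le b'+f$ with $f\preceq O(\delta)R$. By (2) and Lemma 2.2, $f\preceq O(\gamma)e_{B^*}$. Hence $e_{y'}\preceq(1+O(\gamma))e_{B^*}$. Taking $\gamma$ at most a small enough constant multiple of $\varepsilon$ proves the following theorem.

**Theorem 2.9.** *For every fixed $\varepsilon>0$, Algorithm 1 runs in deterministic polynomial time on every pair order matrix. For every bucket matrix $B^*$, its list contains a bucket matrix $B$ with*
$$T_k(e_B)\le(1+\varepsilon)\,T_k(e_{B^*})\qquad\text{for all }k=1,\dots,m.$$

By majorization, the same $B$ is within $1+\varepsilon$ of $B^*$ in every monotone symmetric norm. Thus if some bucket order meets given bounds on several norms, such as the total and the maximum error, one member of the list meets them all up to the factor $1+\varepsilon$. Choosing the best member for a single norm gives the next theorem.

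**Theorem 2.10.** *MIN-NORM-BUCKET-ORDER has a deterministic polynomial time approximation scheme for every monotone symmetric norm that can be evaluated in polynomial time. This includes OPTIMAL-BUCKET-ORDER, with or without the triangle inequality.*

Neither improvement is available for the Bucket Pivot Algorithm itself. That algorithm ties with a random pivot $p$ all items $u$ with $C(p,u)\in[\frac14,\frac34]$, and recurses on the two sides. Its bounds 9 and 5, whose tightness was left open in [15], are tight.

* Let $C(i,j)=1$ for $i<j$, except that $C(1,m)=\frac34$. The optimum is $\frac12$. If the first pivot is 1 or $m$, the cost rises by $2(m-2)$. The expected ratio is $9-16/m$.
* Let all entries be $\frac12$, except that $C(1,2)=1-C(2,1)$ is slightly above $\frac34$. The triangle inequality holds, and the optimum is about $\frac12$. If the first pivot is 1 or 2, the cost rises by about $m-2$. The expected ratio approaches 5.

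For $\ell_p$ with $p>1$ its ratio is unbounded. Take $m$ even and $C(i,j)=1$ for $i<j$, except that $C(i,i+m/2)=\frac12$ for $i\le m/2$. The natural order gives every item error $\frac12$, while the item tied with the first pivot gets error at least $m/2-1$.

We do not know whether, for a given norm, the degree of the polynomial in Theorem 2.10 can always be made independent of $\varepsilon$.
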